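# Entropy of binary sequences with weak long-range correlations: the fastest possible convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary binary sequences whose conditional probabilities stay within $\delta/2$ of $1/2$, and ask how fast the differential entropy $h_L$ can approach its limit $h$ when the pair correlator decays slowly. Suppose that $h_L-h=O(e^{-\kappa L})$. If $\kappa$ does not exceed the Chernoff exponent of the two extreme Bernoulli sequences, the correlations need not decay. If it exceeds their Stein exponent, the correlations decay exponentially. In between they are at most $r^{-\beta(\kappa)+o(1)}$, where $\beta(\kappa)$ is given by Hoeffding's curve. A construction from permutable Markov chains attains this exponent along a sequence of distances. For $\delta\le1/2$ and every $\beta>0$ we also construct an unbiased sequence whose correlator is of order $r^{-\beta}$ at all distances, while its entropy converges exponentially.

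## I. Introduction

Long memory in written texts, DNA and other symbolic data is usually described in one of two ways. One measures either the pair correlator $K(r)$ or the differential entropy $h_L$, which is the uncertainty of a symbol when $L$ preceding symbols are known. Both quantities are in current use in studies of natural language [1,2], so it is important to know what one of them says about the other.

Melnik and Usatenko [3] connected them for additive Markov chains with weak correlations. In natural units their approximation is $h_L\simeq h_0-\frac12\sum_{r\le L}K^2(r)$, or

$$h_L-h\simeq\frac12\sum_{r>L}K^2(r),\qquad h=\lim_{L\to\infty}h_L. \tag{1}$$

They suggested that the result holds beyond their model and extends to infinite memory. They also attributed the power-law term in the entropy of texts to weak long-range correlations. Indeed, for $K(r)\propto r^{-\beta}$ with $\beta>1/2$, Eq. (1) gives $h_L-h\propto L^{1-2\beta}$.

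Here we keep the requirement that the conditional probability vary in a narrow interval, drop additivity, and find the optimal exponent in the lower bound on $h_L-h$ that remains. The bound is exponentially small. If the probability stays within $\delta/2$ of $1/2$ and $|K(r)|\ge cr^{-\beta}$ for infinitely many $r$, then

$$\limsup_{L\to\infty}\frac1L\ln(h_L-h)\ge-\kappa(\beta),\qquad \kappa(\beta)\simeq\frac{2\delta^2}{[1+(1+\beta)^{-1/2}]^2}\quad(\delta\to0). \tag{2}$$

We determine $\kappa(\beta)$ exactly for every $0<\delta<1$ and $\beta>0$, and show that no smaller constant can replace it.

The closest earlier results known to us are of two kinds. Bressaud, Fernández and Galves [4] bound correlations through the influence of the remote past in the *worst* context. If that influence decays at any exponential rate, the correlations decay exponentially. The entropy controls only the *average* influence, and this difference produces the thresholds found below. Results that use average information, such as the dichotomies reviewed by Bradley [5, Sec. 4], assume ergodicity or mixing and give no rate. The opposite implication, from exponentially decaying correlations to exponentially converging entropy, was discussed heuristically by Crutchfield and Feldman [6].

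The paper is organized as follows. We first introduce the class of sequences, and then derive and discuss the bound. Next we construct sequences that attain it, and an example with a power-law correlator at all distances. The proof of exponential decay above the second threshold is placed in the Appendix.

## II. Sequences with a bounded drift

Let $x_i=\pm1$, $i\in\mathbb Z$, be a stationary sequence. We write $x_j^k$ for the word $x_j,\dots,x_k$ and $\mathcal F_i$ for the $\sigma$-field generated by the symbols before site $i$. The *drift* and its finite-memory approximations are

$$m=\mathbf E[x_0|\mathcal F_0],\qquad m_L=\mathbf E[x_0|x_{-L}^{-1}].$$

For $0<\delta<1$, let $\mathcal W_\delta$ be the class of stationary sequences with $|m|\le\delta$. An equivalent condition is $|m_L|\le\delta$ for all $L$. The class is therefore closed under weak convergence, that is, convergence of all word probabilities. Below, $c$ and $C$ denote positive constants that may change from line to line.

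The differential entropy is $h_L=H(x_0|x_{-L}^{-1})$. The relative entropy of two symbols with means $u$ and $v$ is

$$D(u\|v)=\frac{1+u}2\ln\frac{1+u}{1+v}+\frac{1-u}2\ln\frac{1-u}{1-v}.$$

We have $h_L-h=\mathbf E\,D(m\|m_L)$, and Taylor's formula gives

$$\frac{(u-v)^2}{2}\le D(u\|v)\le\frac{(u-v)^2}{2(1-\delta^2)},\qquad |u|,|v|\le\delta. \tag{3}$$

The mutual information between $x_L^\infty$ and $\mathcal F_0$, given $x_0^{L-1}$, equals $\sum_{j\ge L}(h_j-h)$. By Pinsker's inequality, every function $\phi$ of $x_0^\infty$ with $|\phi|\le1$ satisfies

$$\mathbf E\left(\mathbf E[\phi|\mathcal F_L]-\mathbf E[\phi|x_0^{L-1}]\right)^2\le2\sum_{j\ge L}(h_j-h). \tag{4}$$

Along with $K(r)=\operatorname{Cov}(x_0,x_r)/\operatorname{Var}x_0$ we use the strong mixing coefficient

$$\alpha(r)=\sup|P(A\cap F)-P(A)P(F)|,$$

where $A$ depends on $x_{-\infty}^{-r}$ and $F$ on $x_0^\infty$. In $\mathcal W_\delta$ we have $|K(r)|\le4\alpha(r)/(1-\delta^2)$.

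Put $\rho=(1+\delta)/(1-\delta)$ and, for $0\le t\le\delta$,

$$\kappa_t=D(t\|-\delta),\qquad b_t=D(t\|\delta),\qquad \beta_t=\frac{\kappa_t}{b_t}-1. \tag{5}$$

Note that $\kappa_t-b_t=t\ln\rho$. As $t$ grows from $0$ to $\delta$, the exponent $\beta_t$ increases from $0$ to $\infty$, and $\kappa_t$ increases from $\kappa_{\rm C}$ to $\kappa_{\rm S}$, where

$$\kappa_{\rm C}=-\tfrac12\ln(1-\delta^2),\qquad \kappa_{\rm S}=\delta\ln\rho.$$

Thus Eq. (5) defines mutually inverse continuous functions $\beta(\kappa)$ and $\kappa(\beta)$.

Let $P_\pm$ be the laws of independent symbols with means $\pm\delta$. In the problem of distinguishing them, $\kappa_{\rm C}$ and $\kappa_{\rm S}$ are the Chernoff and Stein exponents [7], and $(\kappa_t,b_t)$ is Hoeffding's curve [8].

We call a law on $L$-words *admissible* if the conditional mean of each letter, given the preceding ones, lies in $[-\delta,\delta]$. In $\mathcal W_\delta$ the law of $x_0^{L-1}$, conditioned on any event of $\mathcal F_0$, is admissible. Two admissible laws are never easier to distinguish than $P_+$ and $P_-$. The argument is the standard simulation of one statistical experiment by another [9].

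**Lemma 1.** *Let $P,Q$ be admissible laws on $L$-words, $0<t<\delta$ and $s>1$. For every set $G$ of words,*

$$\rho^{-tL}P(G^c)+Q(G)\ge cL^{-1}e^{-\kappa_tL}, \tag{6}$$

*where $c$ depends only on $\delta$ and $t$. Moreover,*

$$\sum_wP(w)^sQ(w)^{1-s}\le Z(s)^L,\qquad Z(s)=\tfrac{1+\delta}2\rho^{s-1}+\tfrac{1-\delta}2\rho^{1-s}. \tag{7}$$

*Proof.* Transform an input word $\xi$ letter by letter. Let $u,v$ be the conditional means of the next letter under $P,Q$, given the output so far. Output a letter with mean

$$\frac{u+v}2+\frac{u-v}{2\delta}\,\xi_j.$$

The modulus of this number is at most $\max(|u|,|v|)/\delta\le1$. This single random map takes $P_+$ to $P$ and $P_-$ to $Q$, so Eq. (7) is the data-processing inequality.

A word with sum $S$ has $P_+(w)/P_-(w)=\rho^S$. Hence the left side of Eq. (6) is at least

$$\sum_w\min\{\rho^{-tL}P_+(w),P_-(w)\}\ge\rho^{-tL}P_+(S\le tL).$$

The binomial estimate $P_+(S\le tL)\ge cL^{-1}e^{-b_tL}$ completes the proof. ∎

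## III. Differential entropy and decay of correlations

**Theorem 1.** *Let a sequence in $\mathcal W_\delta$ satisfy*

$$h_L-h\le Ce^{-\kappa L}\quad\text{for all }L. \tag{8}$$

*(a) If $\kappa_{\rm C}<\kappa\le\kappa_{\rm S}$, then $\alpha(r)=O(r^{-\beta})$ for every $\beta<\beta(\kappa)$.*

*(b) If $\kappa>\kappa_{\rm S}$, then $\alpha(r)=O(e^{-cr})$ for some $c>0$.*

*The same bounds hold for $|K(r)|$.*

Neither ergodicity nor continuity of the conditional probability is assumed. Part (b) is proved in the Appendix. For part (a), fix $0<\beta<\beta(\kappa)$. We first show that an event of the past cannot be reproduced too accurately by an event of the future.

**Lemma 2.** *Under the assumptions of Theorem 1(a), let $A,B\in\mathcal F_0$, with $P(A)=\pi>0$ and $P(B)\ge1/2$. Every event $F$ depending on $x_0^\infty$ satisfies*

$$P(A\setminus F)+P(B\cap F)\ge c\,\pi^{1+1/\beta}, \tag{9}$$

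*with $c$ independent of $A,B,F$.*

*Proof.* Choose $t$ with $\kappa_t<\kappa$ and $\beta_t>\beta$. Put

$$f=P(F|\mathcal F_L),\qquad g=P(F|x_0^{L-1}),\qquad G=\{g\ge1/2\}.$$

By Eqs. (4) and (8), $P(|f-g|\ge1/4)\le Ce^{-\kappa L}$. Outside this event, $f>1/4$ on $G$ and $f<3/4$ on $G^c$. Therefore

$$P(A\setminus G)+P(B\cap G)\le4\,[P(A\setminus F)+P(B\cap F)]+Ce^{-\kappa L}.$$

If $\rho^{-tL}\le\pi$, the left side is at least

$$\tfrac12\left[\rho^{-tL}P(G^c|A)+P(G|B)\right]\ge cL^{-1}e^{-\kappa_tL},$$

by Eq. (6). This exceeds twice the error $Ce^{-\kappa L}$ for all $L\ge L_0$, where $L_0$ does not depend on the events.

Take the least $L\ge L_0$ with $\rho^{-tL}\le\pi$. Then $\rho^{-tL}\ge c\pi$ and $L\le C\ln(2/\pi)$. Since $e^{-\kappa_tL}=(\rho^{-tL})^{1+1/\beta_t}$ and $\beta_t>\beta$, we obtain Eq. (9). ∎

We now turn Eq. (9) into a rate of decay. This step is modeled on the use of weak Poincaré inequalities for Markov processes [10], with Eq. (4) taking the place of the Markov property.

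*Proof of Theorem 1(a).* Fix $1<p<2$. Let $\phi$ be a function of $x_0^\infty$ with zero mean and $|\phi|\le1$, and set

$$f_r=\mathbf E[\phi|\mathcal F_{-r}],\qquad V(r)=\mathbf E|f_r|^p.$$

The function $V(r)\le1$ is nonincreasing. Suppose $V=V(r)>0$ and put $\Lambda=\ln(2/V)$. We claim that

$$V(r-n)-V(r)\ge c\,(V/\Lambda)^{1+1/\beta}\qquad\text{whenever } C_1\Lambda\le n\le r, \tag{10}$$

with constants independent of $r$ and $\phi$.

Let $z$ be a median of $f_r$. Then $|z|\le2V^{1/p}$. Since $\mathbf Ef_r=0$, we also have $|z|\le\|f_r-z\|_p$, and hence $\mathbf E|f_r-z|^p\ge V/4$.

Values of $|f_r-z|$ below $V^{1/p}/8$ contribute at most $V/8$ to this mean. The remaining values are covered by $C\Lambda$ dyadic intervals. So, after changing the sign of $\phi$ if necessary, there is a level $s\in[V^{1/p}/8,2]$ such that

$$A=\{f_r\ge z+s\},\qquad \pi=P(A),\qquad s^p\pi\ge cV/\Lambda.$$

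In particular, $\pi\ge cV/\Lambda$.

Put $g=\mathbf E[\phi|x_{-r}^{-r+n-1}]$. Apply Lemma 2, with the origin moved to $-r$, to the events $A$,

$$B=\{f_r\le z\},\qquad F=\{g\ge z+s/2\}.$$

By Eq. (4), $P(|f_{r-n}-g|>s/4)\le Cs^{-2}e^{-\kappa n}$. If $C_1$ is large, this is less than half the right side of Eq. (9). Consequently, with probability at least $c\pi^{1+1/\beta}$, the segment joining $f_r$ and $f_{r-n}$ contains one of the intervals

$$[z,\,z+s/4],\qquad [z+3s/4,\,z+s].$$

On these intervals $|u|\le17s$, so the function $\psi(u)=|u|^p$ has $\psi''\ge cs^{p-2}$ there. On the event just described, the nonnegative quantity

$$\psi(f_{r-n})-\psi(f_r)-\psi'(f_r)(f_{r-n}-f_r)$$

is thus at least $cs^p$. By the martingale property its mean is $V(r-n)-V(r)$. This mean is therefore at least $cs^p\pi\cdot\pi^{1/\beta}$, which proves Eq. (10).

Now fix $R$ with $v=V(R)>0$, and put $\Lambda_*=\ln(2/v)$. Move from $R$ toward zero in steps of length $n=\lceil C_1\Lambda_*\rceil$. By Eq. (10), at most $C\Lambda_*^{1+1/\beta}(2^jv)^{-1/\beta}$ steps start from a value of $V$ in $[2^jv,2^{j+1}v)$. Summation over $j\ge0$ gives

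$$R\le Cv^{-1/\beta}\,[\ln(2/v)]^{2+1/\beta}.$$

Hence $\mathbf E|f_R|\le v^{1/p}\le R^{-\beta/p+o(1)}$, uniformly in $\phi$. Taking $\phi$ to be a centered indicator gives the same bound for $\alpha(R+1)$. Finally, $p>1$ and $\beta<\beta(\kappa)$ were arbitrary. ∎

## IV. Discussion

Theorem 1 implies the lower bound (2). If that bound failed, Eq. (8) would hold with some $\kappa>\kappa(\beta)$, and we would have $K(r)=o(r^{-\beta})$.

For small $\delta$ we have $\kappa_t\simeq(\delta+t)^2/2$ and $b_t\simeq(\delta-t)^2/2$. Eliminating $t$ gives the approximation in Eq. (2). The two thresholds become $\kappa_{\rm C}\simeq\delta^2/2$ and $\kappa_{\rm S}\simeq2\delta^2$.

As an illustration, take the correlator $K(r)\propto r^{-1.1}$ used in Ref. [3], without a cutoff. Equation (1) gives $h_L-h\propto L^{-1.2}$. The bound (2), valid throughout $\mathcal W_\delta$, is exponential with $\kappa\simeq0.70\,\delta^2$.

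For the examples it is convenient to use the weakly continuous quantity $\epsilon_L=\delta-\mathbf E|m_L|$. The entropy of a symbol decreases with the modulus of its mean, with slope at most $\frac12\ln\rho$ on $[0,\delta]$. Since $|m|\le\delta$, it follows that

$$h_L-h\le\tfrac12\epsilon_L\ln\rho. \tag{11}$$

If $m=\pm\delta$ almost surely, then any guess $\hat v=\pm1$ based on $x_{-L}^{-1}$ gives

$$\epsilon_L\le\delta-\mathbf E[x_0\hat v]=2\delta\,P(\hat v\ne\operatorname{sgn}m). \tag{12}$$

Consider the equal mixture of the sequences $P_+$ and $P_-$. The majority guess and the Chernoff bound give $\epsilon_L\le2\delta e^{-\kappa_{\rm C}L}$, whereas $K(r)=\delta^2$ for all $r\ge1$. So Eq. (8) with $\kappa\le\kappa_{\rm C}$ does not force the correlations to decay.

## V. Permutable chains and sharpness of the bound

**Theorem 2.** *Let $0<\delta<1$ and $\kappa_{\rm C}<\kappa<\kappa_{\rm S}$. There are a strongly mixing sequence in $\mathcal W_\delta$ satisfying Eq. (8) and distances $r_k\to\infty$ such that*

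$$K(r)=r^{-\beta(\kappa)+o(1)}\qquad\text{for } r_k\le r\le2r_k,\quad k\to\infty.$$

We add rare, long-lived states one at a time. As in the construction of Bramson and Kalikow [11], they are maintained by threshold rules on rapidly growing windows. Here each new state reverses the entire drift constructed before it. The two states are then as easy to distinguish as Lemma 1 permits.

A *rule* is a function $v_i=v(x_{i-M}^{i-1})$ with values $\pm1$. For $|d|<1$, let $\mu_{v,d}$ be the stationary $M$-step Markov chain with drift $dv_i$. It is irreducible and aperiodic, and its mean $u(v,d)$ is continuous in $d$.

Under $\mu_{v,d}$ the variables $y_i=v_ix_i$ are independent with mean $d$. No other stationary law has this property. Indeed, for such a law

$$H(y_0|\mathcal F_0)=h(x)\ge h(y)=H(y_0),$$

where $h(x)$ and $h(y)$ are the entropy rates. So $y_0$ is independent of $\mathcal F_0$, and the drift is $dv_0$.

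Call a rule *good* if

$$\epsilon_L(\mu_{v,\delta})<e^{-\kappa L}\quad\text{for all }L\ge0, \tag{13}$$

$$u(v,\delta)>\frac{3\delta}4,\qquad \max_{-\delta\le d\le0}u(v,d)<\frac\delta4. \tag{14}$$

The constant rule $v=1$ is good.

**Lemma 3.** *Let $v$ be good, and let $0<t<\delta$ satisfy $\kappa_t>\kappa$. There are rules $v^N$, good for all large $N$, such that $\mu_{v^N,\delta}\to\mu_{v,\delta}$ weakly. There are also $R_N\to\infty$ such that, under $\mu_{v^N,\delta}$,*

$$\operatorname{Cov}(x_0,x_r)=r^{-\beta_t+o(1)}\qquad\text{for } R_N\le r\le2R_N.$$

*Proof.* Constants here may depend on $v$ and $t$, but not on $N$. Choose an integer $z$, of parity opposite to that of $N$, with $|z-tN|\le1$. Set

$$\sigma_i=\operatorname{sgn}(y_{i-N}+\dots+y_{i-1}+z),\qquad v_i^N=\sigma_iv_i.$$

Under $\mu_{v^N,d}$ the sequence $y$ has drift $d\sigma_i$. It is a *permutable* $N$-step chain [3,12], meaning that its conditional probability depends only on the sum $S$ of the preceding $N$-word.

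The stationary law of that word is

$$\nu_d(w)\propto\left(\frac{1+d}{1-d}\right)^{|S+z|/2}. \tag{15}$$

To verify this, note that for every $(N-1)$-word $w'$ these weights satisfy

$$\nu_d(-,w')\,P(+|-,w')=\nu_d(+,w')\,P(-|+,w').$$

Together with permutation invariance, this is the stationarity equation.

For $d=\delta$, Eq. (15) becomes

$$\nu_\delta(w)=Z_N^{-1}\max\{P_+(w),\rho^{-z}P_-(w)\},\qquad 1\le Z_N\le1+\rho^{-z}. \tag{16}$$

The second term is the larger one exactly when $\sigma=-1$. Since $t<\delta$, the law of large numbers gives

$$\pi:=P(\sigma_0=-1)=(1+o(1))\rho^{-z}\asymp e^{-(\kappa_t-b_t)N}. \tag{17}$$

A change of $\sigma$ requires $|S+z|=1$, and on such words $\nu_\delta\le\rho P_+$. By the Chernoff bound,

$$j:=P(\sigma_1\ne\sigma_0)\le Ce^{-\kappa_tN}. \tag{18}$$

As $\pi\to0$, every weak limit point of $\mu_{v^N,\delta}$ has drift $\delta v_0$. This proves the weak convergence.

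Next we check Eq. (13). For $L\ge M+N$ we have $\epsilon_L=0$. For $L=M+n$ with $0<n<N$, the last $L$ symbols determine $v_0$ and $T=y_{-n}+\dots+y_{-1}$. Guess $\sigma_0=-1$ exactly when $T\le-tn$. By Eq. (16), the probability of error is at most

$$P_+(T\le-tn)+\rho^{-z}P_-(T>-tn)\le e^{-\kappa_tn}+Ce^{-(\kappa_t-b_t)N-b_tn}\le Ce^{-\kappa_tn}.$$

Since $\kappa_t>\kappa$, Eq. (12) gives Eq. (13) for all $L$ above a bound independent of $N$. The finitely many remaining inequalities hold for large $N$ by weak convergence. So does the first inequality in Eq. (14).

For the second inequality in Eq. (14), take any $d_N\in[-\delta,0]$. The law of $S$ under $\nu_{d_N}$ is the symmetric binomial law multiplied by the factor (15). That factor is nonincreasing for $S\ge0$ and nondecreasing for $S\le-z$. Hence the distance of $S/N$ from $[-t,0]$ tends to zero in probability.

The $N$-word is exchangeable, so in every weak limit point of $\mu_{v^N,d_N}$ the sequence $y$ is a mixture of independent sequences with means in $[-t,0]$. Condition on this shift-invariant mean and use the uniqueness noted above. The limit point is then a mixture of the laws $\mu_{v,d}$ with $-t\le d\le0$. Thus

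$$\limsup_{N\to\infty}u(v^N,d_N)\le\max_{-\delta\le d\le0}u(v,d)<\frac\delta4,$$

and $v^N$ is good for large $N$.

It remains to calculate the covariance. Put $U_i=u(v,\delta\sigma_i)$. Given $\mathcal F_0$, couple our chain with the $M$-step chain of drift $\delta\sigma_0v_i$, so that they coincide until $\sigma$ changes. The latter chain relaxes exponentially, at a rate independent of $N$. Therefore

$$\mathbf E\left|\mathbf E[x_r|\mathcal F_0]-U_0\right|\le2rj+Ce^{-cr}.$$

In $\operatorname{Cov}(x_0,x_r)$ we replace successively $x_r$ by $U_0$, then $U_0$ by $U_{-r}$, and then $x_0$ by $U_{-r}$. Each replacement costs $O(rj+e^{-cr})$, so

$$\operatorname{Cov}(x_0,x_r)=[u(v,\delta)-u(v,-\delta)]^2\,\pi(1-\pi)+O(rj+e^{-cr}).$$

The difference in square brackets exceeds $\delta/2$. Take $R_N=\lfloor e^{b_tN}/N\rfloor$. For $R_N\le r\le2R_N$, Eqs. (17) and (18) show that the error is $o(\pi)$ and that $\pi=r^{-\beta_t+o(1)}$. ∎

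*Proof of Theorem 2.* Choose $t_k$ so that $\kappa_{t_k}$ decreases strictly to $\kappa$. Apply Lemma 3 repeatedly, starting from $v=1$. At stage $k$ we obtain a good rule and a distance $r_k>k$ with

$$\operatorname{Cov}(x_0,x_r)>r^{-\beta_{t_k}-1/k},\qquad r_k\le r\le2r_k.$$

We take $N$ so large that the finitely many strict inequalities of this form from earlier stages are preserved.

Any weak limit point of the resulting chains belongs to $\mathcal W_\delta$ and has $\epsilon_L\le e^{-\kappa L}$. It satisfies all the covariance inequalities in their nonstrict form, which gives the lower bound on $K$. Equation (11) gives Eq. (8). Theorem 1 then gives strong mixing and the matching upper bound on $K$. ∎

Applying Theorem 2 with $\kappa$ slightly below $\kappa(\beta)$ shows that the constant in Eq. (2) is optimal.

## VI. Power-law correlations at all distances

The sequences of Sec. V are biased, and their correlator is bounded below only on separated intervals. Both restrictions can be removed at the cost of a constant factor in the exponent $\kappa$.

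**Theorem 3.** *For every $0<\delta\le1/2$ and $\beta>0$ there is a mixing sequence in $\mathcal W_\delta$ with zero mean such that, for all $r,L\ge1$,*

$$cr^{-\beta}\le K(r)\le Cr^{-\beta},\qquad h_L-h\le Ce^{-\delta^2L/200}.$$

*Proof.* Introduce a stationary hidden Markov chain $s_i=(\sigma_i,n_i)$, consisting of a sign and a lag $n_i\ge1$. When the lag is $n$, a renewal occurs with probability $\lambda_n=\varepsilon2^{-n/\beta}$, where $\varepsilon$ is small. At a renewal we independently draw a fair sign and a lag with law $q_n\propto2^{-n(1+1/\beta)}$. The stationary probability of lag $n$ is $2^{-n}$.

Independently at each site, let $x_i$ be $\sigma_i$ with probability $\delta/2$, a copy of $x_{i-n_i}$ with probability $\delta/2$, and a fresh fair symbol otherwise. Every chain of copies terminates. The sequence is thus a factor of a mixing Markov chain and independent noise, and is itself mixing. Given the hidden path, its drift is

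$$u_i=\tfrac\delta2(\sigma_i+x_{i-n_i}). \tag{19}$$

So it belongs to $\mathcal W_\delta$, and its mean is zero by symmetry.

To calculate $K(r)$, follow the chains of copies from $0$ and $r$. The correlator is the probability that they end at the same site, or that both end by reading the hidden sign with no renewal between their endpoints. The probability of no renewal in $r$ steps is

$$R(r)=\sum_n2^{-n}(1-\lambda_n)^r\asymp r^{-\beta}.$$

Hence $K(r)\ge\delta^2R(r)/4$. The chain of copies from $r$ can travel farther than $r/2$ only if some lag in $[r/2,r]$ exceeds $\sqrt r$, or if it makes at least $\sqrt r/2$ steps. Therefore $K(r)\le R(\lfloor r/2\rfloor)+Ce^{-c\sqrt r}$, as required.

For the entropy we couple two hidden paths, a method used for finite hidden Markov models in Ref. [13]. By monotonicity it suffices to treat large even $L=2k$. Divide the word $W=x_{-2k}^{-1}$ into its earlier and later halves $W_1,W_2$.

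Let $\mathcal E$ be the event that $n_i\le k/2$ for $-k\le i\le0$. Its complement has probability at most $Ck2^{-k/2}$. Given $\mathcal E$, $W_1$ and $s_{-k}$, the symbols $x_{-k}^0$ are independent of those before $W$. The chain rule for mutual information therefore gives

$$h_L-h\le Ck^22^{-k/2}+I(x_0;s_{-k}|W,\mathcal E).$$

Given $W$ and $\mathcal E$, the path $s=s_{-k}^0$ is an inhomogeneous Markov chain. Draw two conditionally independent copies $s,s'$ of it. By Eq. (3), the last information is at most a constant times the mean squared difference between the predictions of $x_0$ from $(W,s_{-k})$ and $(W,s'_{-k})$. Joining the paths at their first meeting bounds this by $Cp_*$, where $p_*$ is the probability that they never meet.

Fix $W_1$. Let $w(s)=P(s|W_1,\mathcal E)$, and let $P_s$ be the law of $W_2$ given $s$ and $W_1$. The probability of the pair $(s,s')$ is

$$\sum_{W_2}\frac{w(s)P_s(W_2)\,w(s')P_{s'}(W_2)}{P(W_2|W_1,\mathcal E)}\le\sqrt{w(s)w(s')}\sum_{W_2}\sqrt{P_sP_{s'}}, \tag{20}$$

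because the denominator is at least as large as each of the two joint probabilities in the numerator.

The last sum equals $\mathbf E_Q\prod_{i=-k}^{-1}B_i$. Here the one-step laws of $Q$ are the normalized geometric means of those of $P_s$ and $P_{s'}$, and the $B_i$ are the normalizing factors. The law $Q$ is admissible, and $B_i\le1-(u_i-u_i')^2/8$.

Suppose the paths never meet, and put $j_i=i-\min(n_i,n_i')$. By Eq. (19), $u_i$ and $u_i'$ depend only on letters up to site $j_i$. Whatever the earlier letters are, $|u_i-u_i'|\ge\delta$ for at least one value of $x_{j_i}$. If $j_i\ge-k$, that value has conditional $Q$-probability at least $1/4$. Hence

$$\mathbf E_Q[B_i\,|\,\text{letters before }j_i]\le e^{-\delta^2/32}.$$

Split $[-k,-1]$ into maximal stretches on which both hidden states are constant. Discard the first $\min(n_i,n_i')$ sites of each stretch, or the whole stretch if it is shorter. For the remaining sites, $j_i$ lies in the same stretch as $i$, so all these $j_i$ are distinct.

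Let $J(s)$ be the sum of the new lags over all changes of state in $s$. At least $k/2-J(s)-J(s')$ sites remain, and successive conditioning gives

$$\sum_{W_2}\sqrt{P_sP_{s'}}\le\exp\left\{-\frac{\delta^2}{32}\left[\frac k2-J(s)-J(s')\right]\right\}.$$

There are at most $k$ allowed initial states. For large $k$ each has $P(\mathcal E|s_{-k})\ge1/2$, so $w(s)\le2P(s|s_{-k})$. Summing Eq. (20) over the pairs that never meet yields

$$p_*\le2k^2e^{-\delta^2k/64}\Big(1+\sum_n\sqrt{2\varepsilon q_n}\,e^{n\delta^2/32}\Big)^{2k}.$$

The series converges and is proportional to $\sqrt\varepsilon$. For small $\varepsilon$ we obtain $p_*\le Ce^{-\delta^2k/100}$, which proves the theorem. ∎

## VII. Conclusion and perspectives

(i) The main result is the lower bound (2) in the class $\mathcal W_\delta$, with the optimal constant given by Eq. (5). The Chernoff and Stein exponents separate three regimes: no forced decay of correlations, power-law decay, and exponential decay.

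(ii) Theorems 1 and 2 also locate the threshold for summable correlations. Equation (8) forces $\sum_r|K(r)|<\infty$ if $\kappa>\kappa(1)$, and does not if $\kappa<\kappa(1)$. For small $\delta$, $\kappa(1)\simeq0.686\,\delta^2$.

(iii) Our examples do not contradict the calculation of Ref. [3] for additive chains, or its use as a leading approximation to $h_0-h_L$. They show that the tail relation (1) does not follow from weakness of the dependence alone. Deducing a power-law entropy of texts from their power-law correlator requires a further assumption about the source.

(iv) If the power law is required at every distance, Theorems 1 and 3 show that the fastest exponent is still of order $\delta^2$ for $\delta\le1/2$. We have not determined its exact value. Nor do we know whether the decay at $\kappa=\kappa_{\rm S}$, which is faster than every power, must be exponential.

## Appendix

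Here we prove Theorem 1(b). We use a coupling with a random depth of memory, in the spirit of Ref. [14]. The additional ingredient is that, above the Stein exponent, an average bound on the influence of remote symbols holds uniformly over the preceding history.

Choose $\varepsilon>0$ so small that $\delta'=\delta/(1-\varepsilon)<1$ and $\kappa>\kappa_{\rm S}(\delta')$. Let $Q$ be the stationary law of an $L$-word, and put $\Delta_L=m_L-m_{L-1}$. By Eqs. (3) and (8), $\mathbf E_Q\Delta_L^2\le Ce^{-\kappa L}$.

Let $P$ be any $\delta'$-admissible law and $1<s\le2$. Hölder's inequality and Eq. (7), with $\delta'$ in place of $\delta$, give

$$\mathbf E_P|\Delta_L|\le C\left[Z(s)e^{-\kappa(s-1)}\right]^{L/s}.$$

Since $Z(1)=1$ and $Z'(1)=\kappa_{\rm S}(\delta')$, a value of $s$ close to $1$ yields

$$\mathbf E_P|\Delta_L|\le Ce^{-\gamma L} \tag{A1}$$

for some $\gamma>0$, uniformly in $P$.

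Start two copies of the sequence from independent stationary pasts. Mark each site $i\ge0$ independently with probability $\varepsilon$, and take independent variables $U_i$ uniform on $[-1,1]$. At a marked site both copies receive $\operatorname{sgn}U_i$. At an unmarked site a copy receives $+1$ exactly when $(1-\varepsilon)U_i$ is less than its current drift.

Each copy has the original law, and the second is independent of the past of the first. From now on we condition on all the marks. The conditional drifts are then bounded by $\delta'$.

For $i\ge0$, call the interval $[i-L,i]$ *active* for a copy if $(1-\varepsilon)U_i$ lies between $m_{L-1}$ and $m_L$, evaluated on that copy's symbols before $i$. Given everything before site $i-L$, this event has probability at most $Ce^{-\gamma L}$, by Eq. (A1). For disjoint intervals these bounds multiply.

Divide $[0,r)$ into blocks of a fixed large length $\ell$, and let $N$ be the number of completely marked blocks. Suppose the copies differ at some site $\ge r$. For each completely marked block, consider the first disagreement $i$ after it. The copies agree on the $j$ sites from the start of the block to $i-1$, so they have the same $m_j$ at site $i$.

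The number $(1-\varepsilon)U_i$ separates their drifts, and so lies between $m_j$ and one of the drifts. Since $m_L\to m$, almost surely some interval $[i-L,i]$ with $L>j$ is active for one of the copies. Thus each of the $N$ blocks is contained in an active interval.

Take a minimal family of active intervals with this property. Each member contains a block contained in no other member. If the members are ordered by these blocks, those three or more places apart are disjoint. Hence one of the two copies has disjoint active intervals that together contain at least $N/6$ of the blocks.

Each such interval contains a nonempty run of consecutive completely marked blocks, and the runs can be chosen in at most $3^N$ ways. For a given run of $n$ blocks, the probability bounds of all intervals containing it sum to at most

$$\sum_{L\ge n\ell-1}C(L+1)e^{-\gamma L}\le4^{-6n},$$

provided $\ell$ is large. The conditional probability of a disagreement at a site $\ge r$ is therefore at most $2(3/4)^N$.

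Finally, $N$ is binomial with parameters $\lfloor r/\ell\rfloor$ and $\varepsilon^\ell$. Averaging over the marks bounds the disagreement probability by $Ce^{-cr}$, and the coupling inequality gives $\alpha(r)\le Ce^{-cr}$. ∎

## References

[1] F. Cagnetta, A. Raventós, S. Ganguli, and M. Wyart, *Deriving neural scaling laws from the statistics of natural language*, arXiv:2602.07488.

[2] C. Scheibner, L. M. Smith, and W. Bialek, *Correlation structures in English through the lens of large language models*, arXiv:2612.37392.

[3] S. S. Melnik and O. V. Usatenko, *Entropy of finite random binary sequences with weak long-range correlations*, arXiv:1502.07363.

[4] X. Bressaud, R. Fernández, and A. Galves, Electron. J. Probab. **4**, paper 3 (1999).

[5] R. C. Bradley, Probab. Surveys **2**, 107 (2005).

[6] J. P. Crutchfield and D. P. Feldman, Chaos **13**, 25 (2003); arXiv:cond-mat/0102181, Appendix B.

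[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Chap. 11.

[8] W. Hoeffding, Ann. Math. Statist. **36**, 369 (1965).

[9] D. Blackwell, Ann. Math. Statist. **24**, 265 (1953). For a sequential use of the idea, see P. Kairouz, S. Oh, and P. Viswanath, IEEE Trans. Inf. Theory **63**, 4037 (2017).

[10] M. Röckner and F.-Y. Wang, J. Funct. Anal. **185**, 564 (2001).

[11] M. Bramson and S. Kalikow, Israel J. Math. **84**, 153 (1993).

[12] S. S. Apostolov, Z. A. Mayzelis, O. V. Usatenko, and V. A. Yampol'skii, *High-order correlation functions of binary multi-step Markov chains*, arXiv:physics/0610081.

[13] N. F. Travers, Stochastic Process. Appl. **124**, 4149 (2014).

[14] F. Comets, R. Fernández, and P. A. Ferrari, Ann. Appl. Probab. **12**, 921 (2002); S. Gallo and N. L. Garcia, Stochastic Process. Appl. **123**, 3877 (2013).
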